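# A Direct Proof of Efficiency in Partially Linear Single-Index Models for Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof that the marginal kernel estimator of Cai & Wang (2016) is asymptotically normal, and semiparametric efficient when the working covariances are correct. The iterated smoother is treated as one matrix, and one summation by parts replaces the analysis of its iterates. The theorem as originally stated is false, so we add two conditions: $nh^3\to\infty$, and smoothness of the regressions of covariates on indices at other visits. Counterexamples show that neither can be deleted. The proof keeps the original bound $nh^8\to0$, two derivatives of the link, one derivative of the kernel and two error moments, with the usual uniform integrability. The working covariances are treated as fixed. The result covers a locally minimizing root of the estimating equation, and every $\sqrt n$-consistent root if the kernel has a Lipschitz derivative.

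**Keywords:** generalized estimating equation; kernel method; longitudinal data; semiparametric efficiency; summation by parts.

## 1 Introduction

Repeated measurements on a subject are correlated, and an efficient estimator has to use this correlation. The generalized estimating equations (GEE) of Liang & Zeger (1986) do so in parametric regression. We study the longitudinal version of the partially linear single-index model of Carroll et al. (1997),
$$Y_{ij}=X_{ij}^T\beta_0+\phi_0(Z_{ij}^T\theta_0)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i.\tag{1}$$
Here $\beta_0\in\mathbb R^p$, $\theta_0$ is a unit vector in $\mathbb R^q$ with positive first entry, $\phi_0$ is unknown, and the $m_i$ are bounded.

Wang (2003) introduced an iterated kernel smoother that uses the correlation, and Wang et al. (2005) showed that profiling it is efficient in partially linear models. Huang et al. (2007) obtained efficiency by spline projection. Single-index extensions include Xu & Zhu (2012) and Chen et al. (2015). The latter treat (1) with a working independence smoother and, for bounded $m_i$, require $nh^6\to0$.

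Cai & Wang (2016), hereafter CW, applied Wang's smoother to (1). Their main result, Theorems 2 and 3, is the asymptotic normality and efficiency of the resulting parameter estimator. We know of no proof for this estimator other than theirs, which follows Wang et al. (2005). It expands each iterate of the smoother, passes to the limit, and matches two systems of Fredholm equations. It then bounds four remainder terms with the help of a higher-order bias expansion.

In this paper we use two observations instead. First, the converged smoother differs from a one-step smoother by a matrix with entries $O(1/n)$. Second, the orthogonality that defines the efficient score holds approximately in the sample for all functions of bounded variation at once. These give a short proof when $n^{-1/4}\ll h\ll n^{-1/6}$. One further calculation extends it to $n^{-1/3}\ll h\ll n^{-1/8}$. No iterate is expanded, and no result of CW is used.

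The statement in CW cannot be proved exactly as printed. Its matrix $\Omega_0$ is singular, so the inverse must be read as a Moore–Penrose inverse, as in Chen et al. (2015). With that reading it is still false at $h=n^{-1/3}$, and for some designs at $h=n^{-1/5}$. We prove it with one added condition for each failure.

Several ingredients are borrowed. Closed forms for Wang's smoother are due to Lin et al. (2004) and Huggins (2006). Our inversion argument is of the kind used for discretized integral equations (Anselone, 1971), and the marked empirical process is that of Stute (1997). The lower bound follows the least favorable submodel approach of Severini & Wong (1992) and Chamberlain (1992). Variance inflation at small bandwidths is known for average derivatives (Cattaneo et al., 2014), and Härdle et al. (2009) give higher-order expansions for single-index estimators with independent data.

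Section 2 puts the estimator in matrix form. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Assumptions and proofs are in Appendices A–F.

## 2 Methodology

Index the $N=\sum_i m_i$ visits by $a,b,c$, and write $a\sim b$ for distinct visits of one subject. Stack the data into $Y,X,Z,e$. Functions act on vectors entrywise. From the working covariances $V_i$ form
$$W=\operatorname{diag}(V_i^{-1}),\quad d_a=W_{aa},\quad D=\operatorname{diag}(d_a),\quad A=D^{-1}W=I+C,\quad \langle x,y\rangle=x^TWy .$$
Thus $C_{ab}=0$ unless $a\sim b$.

Given $\Theta=(\beta,\theta)$, put $y=Y-X\beta$, $U=Z\theta$ and $K_h=h^{-1}K(\cdot/h)$. At convergence of Step 4 in CW, $\hat\phi(u)=\hat\phi(u,\Theta)$ is the intercept $\alpha_0$ in
$$\sum_aK_h(U_a-u)\binom{1}{U_a-u}\Big[d_a\{y_a-\alpha_0-\alpha_1(U_a-u)\}+\sum_{b\sim a}W_{ab}\{y_b-\hat\phi(U_b)\}\Big]=0.\tag{2}$$
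With $x_b=(U_b-u)/h$, the local linear weights are
$$\ell_b(u)=\frac{d_bK(x_b)}{nh}(1,0)\,\Gamma(u)^{-1}\binom1{x_b},\qquad \Gamma(u)=\frac1{nh}\sum_bd_bK(x_b)\binom1{x_b}(1,x_b).\tag{3}$$
The row $\ell(u)$ reproduces affine functions, and (2) says $\hat\phi(u)=\ell(u)\{Ay-C\hat\phi(U)\}$. Let $L_{ab}=\ell_b(U_a)$ and
$$B=I+LC,\qquad M=B^{-1}L,\qquad R=I-MA=B^{-1}(I-L).\tag{4}$$
Lemma 1 shows that $B$ is invertible with probability tending to one. The residual vector is then $y-\hat\phi(U)=Ry$, and the GEE in Step 5 of CW is
$$\nabla Q(\Theta)=0,\qquad Q(\Theta)=\langle Ry,Ry\rangle,\tag{5}$$
where the gradient is taken along the constraint $|\theta|=1$.

Let $\mathcal T=\{t=(t_\beta,t_\theta):t_\theta^T\theta_0=0\}$. We use the local coordinates
$$\Theta(t)=\Big(\beta_0+n^{-1/2}t_\beta,\ \frac{\theta_0+n^{-1/2}t_\theta}{|\theta_0+n^{-1/2}t_\theta|}\Big),\qquad t\in\mathcal T .$$

**Remark 1** As in the proofs of CW, the $V_i$ are treated as nonrandom. We study the solutions of (2) and (5), not the convergence of an algorithm for finding them.

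## 3 Theoretical properties

### 3.1 Theory for semiparametric efficiency

Put $U^0=Z\theta_0$, and let $T$ have rows $T_a=(X_a^T,\phi_0'(U_a^0)Z_a^T)$. Project each column of $T$ on the vectors $g(U^0)$, $g\in L_2$, in the inner product $E\langle\cdot,\cdot\rangle$. Write the result as $\Psi=\psi(U^0)$, where the row-valued function $\psi$ may depend on $n$. Then $\tilde T=T-\Psi$ satisfies
$$E\{\tilde T^TWg(U^0)\}=0\qquad\text{for all }g\in L_2.\tag{6}$$
With $\Sigma_i$ the error covariances and $\Sigma=\operatorname{diag}(\Sigma_i)$, define
$$\xi_n=n^{-1/2}\tilde T^TWe,\qquad \Omega_0=\lim n^{-1}E(\tilde T^TW\tilde T),\qquad\Omega_1=\lim n^{-1}E(\tilde T^TW\Sigma W\tilde T).$$
The vector $T(0,\theta_0^T)^T=\phi_0'(U^0)U^0$ is a function of $U^0$, so $\tilde T(0,\theta_0^T)^T=0$. Hence $\Omega_0$ is singular and $\xi_n\in\mathcal T$. We write $\Omega_0^+$ for the inverse of $\Omega_0$ on $\mathcal T$.

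**THEOREM 1** *Let $V_i=\Sigma_i$, and let Assumptions 2–5, 7 and 8 hold. In the model that specifies only the conditional mean in (1), the limit law of any regular estimator of $\Theta$ is the convolution of $N(0,\Omega_0^+)$ with another law.*

Here regular means that the limit law of the $\sqrt n$-scaled error is unchanged under the local alternatives constructed in Appendix B. The matrix $\Omega_0^+$ is the bound (10) of CW.

### 3.2 Theory for the parameter estimators

Call a root of (5) *locally minimizing* if it minimizes $Q$ among the parameters within distance $n^{-1/2}$ of itself.

**THEOREM 2** *Let Assumptions 1–8 hold. There is a $\sqrt n$-consistent sequence $\hat\Theta$ that is a locally minimizing root of (5) with probability tending to one. Every such sequence satisfies*
$$n^{1/2}(\hat\Theta-\Theta_0)=\Omega_0^+\xi_n+o_p(1)\xrightarrow{D}N(0,\Omega_0^+\Omega_1\Omega_0^+).\tag{7}$$
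*If $K'$ is Lipschitz, (7) holds for every $\sqrt n$-consistent sequence of roots.*

CW center the covariates by the derivative of $\hat\phi$ rather than by $\psi$. The first part of the next theorem shows that the two centerings agree.

**THEOREM 3** *Let Assumptions 1–8 hold.*

*(a) For each $u\in G$ and $v\in\mathcal T$, the derivative of $\hat\phi(u,\Theta)$ in direction $v$ at $\Theta_0$ is $-\psi(u)v+o_p(1)$. If $K'$ is Lipschitz, the same holds at any $\sqrt n$-consistent estimate.*

*(b) If $V_i=\Sigma_i$, the estimators of Theorem 2 are regular with limit law $N(0,\Omega_0^+)$. They are therefore semiparametric efficient.*

## 4 Two counterexamples

Let $K(x)=\frac{15}{16}(1-x^2)_+^2$ and $p=1$, $q=2$. Let the $Z_{ij}$ be independent, each consisting of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Then $Z_{ij}^T\theta$ is uniform on $[-1,1]$ for every unit $\theta$. The errors are $N(0,V_i)$ and independent of the covariates.

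**Example 1.** Take $m_i=1$, $V_i=1$, $\phi_0(u)=u$ and $h=n^{-1/3}$. Let $X_{i1}$ be standard normal and independent of $Z_{i1}$.

**Example 2.** Take $m_i=2$, $V_i^{-1}=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$ and $h=n^{-1/5}$. With $\lambda_k=2^k\pi$, let
$$g(u)=\sum_{k\ge1}\lambda_k^{-1/4}\cos\lambda_ku,\qquad \phi_0(u)=\sum_{k\ge1}\lambda_k^{-9/4}\cos\lambda_ku,$$
and set $X_{i1}=g(U^0_{i2})$ and $X_{i2}=g(U^0_{i1})$.

Both examples satisfy Assumptions 1–6 of CW. Among our assumptions, the first violates only $nh^3\to\infty$ and the second only Assumption 7.

**THEOREM 4** *In neither example does any sequence of roots of (5) have the limit law in (7).*

## 5 Concluding remarks

Under Assumptions 1–8, the parameter theory follows from bounds on one matrix and the orthogonality (6). The limit theory for the link estimator, Theorems 4–6 of CW, is not needed and is not reproved here. Nor do we treat the effect of estimating $V_i$ from the same data.

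## References

Anselone, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall.

Cai, Q. & Wang, S. (2016). Efficient estimation in partially linear single-index models for longitudinal data. Manuscript of December 17, 2016. All comments above refer to this version.

Carroll, R. J., Fan, J., Gijbels, I. & Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Cattaneo, M. D., Crump, R. K. & Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 176–200.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Chen, J., Li, D., Liang, H. & Wang, S. (2015). Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* 43, 1682–1715.

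Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

Härdle, W., Linton, O. & Xia, Y. (2009). Optimal smoothing for a computationally and statistically efficient single index estimator. STICERD Econometrics Paper 537.

Huang, J. Z., Zhang, L. & Zhou, L. (2007). Efficient estimation in marginal partially linear models for longitudinal/clustered data using splines. *Scand. J. Statist.* 34, 451–477.

Huggins, R. (2006). Understanding nonparametric estimation for clustered data. *Biometrika* 93, 486–489.

Liang, K.-Y. & Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Lin, X., Wang, N., Welsh, A. H. & Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* 91, 177–193.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

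Severini, T. A. & Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* 20, 1768–1802.

Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* 25, 613–641.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90, 43–52.

Wang, N., Carroll, R. J. & Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* 100, 147–157.

Xu, P. & Zhu, L. (2012). Estimation for a marginal generalized single-index longitudinal model. *J. Multivariate Anal.* 105, 285–299.

## A Assumptions

Subjects are independent but need not be identically distributed. All bounds are uniform in $n$, in the visits, and in unit vectors $\theta$ near $\theta_0$.

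**ASSUMPTION 1** $K$ is a symmetric, continuously differentiable density with compact support, taken to lie in $[-1,1]$.

**ASSUMPTION 2** $E(e_i\mid X_i,Z_i)=0$ and $\operatorname{cov}(e_i\mid X_i,Z_i)=\Sigma_i$. The eigenvalues of $\Sigma_i$ and $V_i$ are bounded away from $0$ and $\infty$.

**ASSUMPTION 3** $\phi_0$ is twice continuously differentiable.

**ASSUMPTION 4** $Z_a$ is bounded. The index $U_a$ takes values in a compact interval $G$, on which its density $f_a$ is bounded below and has two bounded derivatives. For $a\sim b$, the joint density $f_{ab}$ has bounded first partial derivatives on $G^2$.

**ASSUMPTION 5** $E(X_a\mid U_a=u)$ and $E(Z_a\mid U_a=u)$ are bounded with two bounded derivatives, and $E(|X_a|^2\mid U_a=u)$ is bounded.

**ASSUMPTION 6** $nh^8\to0$ and $nh^3\to\infty$.

**ASSUMPTION 7** For $a\sim b$, the function $f_{ab}(u,w)E(Z_b\mid U_a=u,U_b=w)$ has bounded first partial derivatives, and $E(\tilde T_b\mid U^0_a=u)$ has two bounded derivatives.

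**ASSUMPTION 8** The limits $\Omega_0,\Omega_1$ exist, and $\Omega_0$ is positive definite on $\mathcal T$. The variables $|X_i|^2$ and $(1+|X_i|^2)|e_i|^2$ are uniformly integrable.

Assumptions 1–5 are those of CW, with the conditioning, the domain and the uniformity made explicit. Assumption 8 supplies the nondegeneracy and the Lindeberg condition that CW leave implicit. Its integrability part is automatic if the subjects have finitely many distinct laws.

The substantive additions are $nh^3\to\infty$, in place of $nh/\log(1/h)\to\infty$, and Assumption 7. The latter holds if $f_{ab}(u,w)E\{(1,X_b^T,Z_b^T)\mid U_a=u,U_b=w\}$ has bounded partial derivatives up to order two.

Define
$$f=\frac1n\sum_ad_af_a,\qquad f_2=\frac1n\sum_{a\sim b}W_{ab}f_{ab},\qquad \mathcal Pg(u)=\frac1{f(u)}\int_Gf_2(u,w)g(w)\,dw .$$
At $\theta_0$, (6) says that $\sum_af_a(u)E\{(W\tilde T)_a\mid U_a^0=u\}=0$. Solving for $\psi(u)$ in the diagonal terms gives, for $v\in\mathcal T$,
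$$\psi v=\mu\phi_0'+\psi_2,\qquad \mu(u)=\frac1{nf(u)}\sum_ad_af_a(u)E(Z_a^Tv_\theta\mid U_a^0=u).\tag{8}$$
Here $\mu$ and $\psi_2$ have two bounded derivatives by Assumptions 4, 5 and 7. In particular, $\psi$ is Lipschitz.

Fix a ball $\mathcal B\subset\mathcal T$ centered at $0$, and let $\|\cdot\|_\nu$ be the norm of $L^\nu(\mathcal B)$ with $\nu=p+q+1$. Besides textbook probability inequalities and limit theorems, we use two facts.

* **Martingale inequality** (Pinelis, 1994, Section 2). Martingale differences $\zeta_i$ in $L^\nu$ satisfy $E\|\sum\zeta_i\|_\nu^2\le(\nu-1)\sum E\|\zeta_i\|_\nu^2$.
* **Morrey's inequality** (Evans, 2010, Section 5.6). For Lipschitz $g$ on $\mathcal B$, $|g(t)-g(t')|\lesssim|t-t'|^{2/\nu}\|\nabla g\|_\nu$.

## B Proof of Theorem 1 on the information bound

Fix $t\in\mathcal T$. Take the parameter $\Theta(t)$ and the link $\phi_0-n^{-1/2}\psi t$, with $\psi$ mollified at scale $n^{-1/2}$. The conditional mean of $Y_i$ then changes by $\delta_i=n^{-1/2}\tilde T_it+O(1/n)$. We construct a law with this mean.

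Let $\zeta_i^0=n^{-1/2}t^T\tilde T_i^T\Sigma_i^{-1}e_i$, and let $\zeta_i$ be $\zeta_i^01(|\zeta_i^0|\le1/2)$ minus its mean given the covariates. The Lindeberg condition gives $\sum E(\zeta_i-\zeta_i^0)^2\to0$. Multiply the conditional law of $Y_i$ by $1+\zeta_i\ge0$.

Since $E(e_i\zeta_i^0\mid X_i,Z_i)=n^{-1/2}\tilde T_it$, this achieves the shift $\delta_i$ up to an error $\delta_i'$ with $\sum E|\delta_i'|^2\to0$. Remove the error by adding $\delta_i'/\pi_i$ to $Y_i$ with probability $\pi_i=\min(1,|\delta_i'|^2)$. This last step keeps the variances bounded and changes the joint law by $o(1)$ in total variation.

The log likelihood ratio of the tilted law is
$$\sum_i\log(1+\zeta_i)=t^T\xi_n-\tfrac12t^T\Omega_0t+o_p(1),\qquad \xi_n\xrightarrow{D}N(0,\Omega_0).\tag{9}$$
Hájek's convolution theorem states that, under (9), the limit law of every regular estimator has $N(0,\Omega_0^+)$ as a convolution factor (van der Vaart, 1998, Chapters 8 and 9). ∎

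## C Two lemmas on the link function estimator

All quantities are now functions of $t\in\mathcal B$. A dot denotes the derivative along a unit vector $v\in\mathcal T$. Put
$$\epsilon=\frac1{\sqrt n\,h},\qquad z_a=\sqrt n\,\dot U_a=Z_a^Tv_\theta+O(n^{-1/2}),\qquad\|x\|_*^2=\sum_a\sup_t x_a(t)^2 .$$
Of Assumption 6, this appendix uses only $h\to0$ and $nh^3\gtrsim1$.

Let $\mathcal S$ be the class of matrices for which, with some constant $c_0$,
$$\sup_t|P_{ab}(t)|\le c_0\{(nh)^{-1}1(|U_a^0-U_b^0|\le c_0h)+n^{-1}\}.$$

**LEMMA 1** *With probability tending to one, the following hold uniformly in $t$.*

*(a) The majorant above has bounded row and column sums, and the sum of its squared entries is $O(1/h)$. The class $\mathcal S$ is closed under products, and $PCP'$ has entries $O(1/n)$ for $P,P'\in\mathcal S$.*

*(b) $B$ is invertible, and $L,M,\dot L/\epsilon,\dot M/\epsilon\in\mathcal S$. The entries of $M-L$ and $(\dot M-\dot L)/\epsilon$ are $O(1/n)$.*

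*(c) The bias vector $s=R\phi_0(U)$ and $\dot s/\epsilon$ have entries $O(h^2)$. Moreover $s=\hat s(U)$ for a function with $|\hat s|+h|\hat s'|+|\dot{\hat s}|/\epsilon=O(h^2)$.*

*Proof.* (a) Cut $G$ into equal cells of length $l\asymp h/\log n$. Then $nl^2$ exceeds a power of $n$. By Bernstein's inequality and a union bound, with probability tending to one:

* every cell contains $O(nl)$ points $U_a^0$, and their $d_a$-weighted count is within $o(nl)$ of its mean;
* every product of two cells contains $O(nl^2)$ pairs $(U_a^0,U_b^0)$ with $a\sim b$, and their $W_{ab}$-weighted count is within $o(nl^2)$ of its mean.

We work on this event from now on. An interval of length $O(h)$ contains $O(nh)$ points, and a square of side $O(h)$ contains $O(nh^2)$ pairs. Part (a) follows by summation.

(b) Note that $U-U^0=o(h)$. Freezing the summands on the cells gives, with $f$ and $\mathcal P$ taken at $\theta_0$,
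$$\Gamma(u)=f(u)\int_{u+hx\in G}K(x)\binom1x(1,x)\,dx+o(1),$$
$$\ell(u)Cg(U)=\mathcal Pg(u)+o(|g|_\infty+h|g'|_\infty).\tag{10}$$
These hold uniformly in $u$, $t$ and Lipschitz $g$. The range of integration contains $[0,1]$ or $[-1,0]$, so $\Gamma^{-1}$ is bounded. Differentiating (3) now shows that $\ell_b$, $h\ell_b'$ and $\dot\ell_b/\epsilon$ are $O(1/(nh))$ and vanish for $|U_b-u|>h$. Hence $L,\dot L/\epsilon\in\mathcal S$.

The operator $I+\mathcal P$ is self-adjoint on $L_2(f)$, and
$$\int g(g+\mathcal Pg)f=n^{-1}E\langle g(U),g(U)\rangle\gtrsim\int g^2 .$$
So it is invertible. Since $\mathcal P$ maps $L_2$ into bounded functions, $|g|_\infty\lesssim|(I+\mathcal P)g|_\infty$.

Given $x\in\mathbb R^N$, put $g(u)=\ell(u)Cx$. Then $x=Bx-g(U)$ and $|g|_\infty+h|g'|_\infty\lesssim|x|_\infty$. By (10),
$$(I+\mathcal P)g=\ell(\cdot)CBx+o(|x|_\infty).$$
Thus $|x|_\infty\lesssim|Bx|_\infty+o(|x|_\infty)$, and $B^{-1}$ is bounded on $\ell^\infty$. The rest of (b) follows from (a) and the identities
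$$M-L=-B^{-1}LCL,\qquad B^{-1}=I-MC,\qquad\dot M=(I-MC)\dot L(I-CM).$$
The second identity also shows that $B^{-1}$ is bounded on $\ell^1$ and in $\|\cdot\|_*$.

(c) Consider $\phi_0(u)-\ell(u)\phi_0(U)$ near a fixed point. We may subtract from $\phi_0$ its tangent line at that point. What remains is $O(h^2)$ in the window, with derivative $O(h)$. The bounds on $\ell$ then show that $Bs=(I-L)\phi_0(U)$ has entries $O(h^2)$, with $t$-derivatives $O(\epsilon h^2)$. Now use
$$B\dot s=(Bs)^{\boldsymbol\cdot}-\dot LCs,\qquad\hat s(u)=\phi_0(u)-\ell(u)\phi_0(U)-\ell(u)Cs.\qquad∎$$

The next lemma replaces the analysis of the four remainder terms in Appendix E of CW.

**LEMMA 2** *We have*
$$\|MA\tilde T\|_*+\|M^TW\tilde T\|_*=O_p(\epsilon\sqrt n),\qquad\sup_t|\tilde T^TWs|=O_p(h\sqrt n).$$

*Proof.* The process $\mathbb G(u)=\sum_a(W\tilde T)_a1(U_a^0\ge u)$ has mean zero by (6). Symmetrize it with one random sign per subject. For each visit number $j$, the resulting sum runs through the partial sums of independent symmetric variables, ordered by $U_{ij}^0$. Doob's inequality gives $E\sup_u|\mathbb G(u)|=O(\sqrt n)$. Summation by parts then yields, simultaneously for all Lipschitz $g$,
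$$|\tilde T^TWg(U^0)|\le O_p(\sqrt n)\Big(|g|_\infty+\int|g'|\Big).\tag{11}$$

Let $t=0$. By (3), each entry of $LA\tilde T$ and of $L^TW\tilde T$ has the form in (11), with $|g|_\infty+\int|g'|=O(1/(nh))$. These entries are therefore uniformly $O_p(\epsilon)$. So are those of $MA\tilde T$ and $M^TW\tilde T$, because $M=B^{-1}L=L(I-CM)$. Taking $g=\hat s$ gives the bound on $\tilde T^TWs$.

For other $t$, use $\{M(t)-M(0)\}/\epsilon\in\mathcal S$, $\|s(t)-s(0)\|_*=O(h)$ and $\|\tilde T\|_*=O_p(\sqrt n)$. ∎

## D Proof of Theorem 2 on parameter estimation

### D.1 Expansion of the estimating function

Taylor's formula gives $y=e+\phi_0(U)-n^{-1/2}Tt+\omega$, where $\omega$ and $\dot\omega$ have entries $O(1/n)$. Hence
$$Ry=Re+r,\qquad r=s-n^{-1/2}RTt+R\omega,\qquad RT=\tilde T+R\Psi-MA\tilde T .$$
Since $\psi$ is Lipschitz, $R\Psi=B^{-1}(I-L)\Psi$ has entries $O(h)$. For the moment we use only that they are $o(1)$. Lemmas 1 and 2 give, in the norm $\|\cdot\|_*$,
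$$r=s-n^{-1/2}\tilde Tt+o_p(1),\qquad\dot r=\dot s-n^{-1/2}(\tilde T+R\Psi)v+O_p(\epsilon).$$
They also give $\epsilon\|s\|_*+\|\dot s\|_*=O(h)$.

With $H=R^TWR$, we have $Q=e^THe+2e^TR^TWr+\langle r,r\rangle$. We differentiate the last two terms first. By the displays above and Lemma 2,
$$\langle r,\dot r\rangle=v^T\Omega_0t+\Delta_3+o_p(1),\qquad\Delta_3=\langle s,\dot s-n^{-1/2}R\Psi v\rangle,$$
$$\|(R^TWr)^{\boldsymbol\cdot}+n^{-1/2}W\tilde Tv\|_*=o_p(1).$$
The vector in the second line depends only on the covariates. By the martingale inequality, applied given the covariates, its product with $e$ is $o_p(1)$ in $L^\nu$.

Split $\frac12e^T\dot He=\Delta_1+\Delta_2$, where $\Delta_1$ collects the pairs of visits from different subjects. We have shown that, in $L^\nu$,
$$\tfrac12\dot Q=v^T(\Omega_0t-\xi_n)+\Delta_1+\Delta_2+\Delta_3+o_p(1).\tag{12}$$

By (4),
$$\dot H=-W\dot MA-(W\dot MA)^T+A^T(M^TWM)^{\boldsymbol\cdot}A,\tag{13}$$
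and both $\dot M/\epsilon$ and $(M^TWM)^{\boldsymbol\cdot}/\epsilon$ lie in $\mathcal S$. Apply the martingale inequality twice to $\Delta_1$, first in the later subject and then in the earlier one. Bound $\Delta_2$ and $\Delta_3$ term by term. This gives
$$\|\Delta_1\|_\nu=O_p\{(nh^3)^{-1/2}\},\qquad\|\Delta_2\|_\nu=O_p\{(nh^4)^{-1/2}\},\qquad\|\Delta_3\|_\nu=O_p\{(nh^6)^{1/2}\}.\tag{14}$$
All three vanish if $n^{-1/4}\ll h\ll n^{-1/6}$. Section D.3 shows that they vanish throughout the range of Assumption 6.

### D.2 Conclusion

Once the $\Delta_k$ vanish, (12) and Morrey's inequality give
$$\sup_{t\in\mathcal B}|Q(t)-Q(0)-t^T\Omega_0t+2t^T\xi_n|=o_p(1).$$
This holds for every fixed ball, hence also for balls whose radius tends to infinity slowly enough. The quadratic is strictly convex on $\mathcal T$, with minimizer $t^*=\Omega_0^+\xi_n=O_p(1)$. So a minimizer of $Q$ over the growing ball is $t^*+o_p(1)$. With probability tending to one it is a locally minimizing root.

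Conversely, let $\hat t=O_p(1)$ be locally minimizing. Moving a distance $\delta=\min(\frac12,|\hat t-t^*|)$ toward $t^*$ lowers the quadratic by at least a constant times $\delta^2$. Hence $\delta=o_p(1)$. Lindeberg's theorem for $\xi_n$ now gives (7).

Suppose $K'$ is Lipschitz. Differentiating once more in Lemma 1 gives $\ddot L/\epsilon^2,\ddot M/\epsilon^2\in\mathcal S$ and $\ddot s=O(\epsilon^2h^2)$. Also $\ddot\omega=O(1/n)$, so $\|\ddot r\|_*=O_p(\epsilon)$. The estimates of Section D.1 then give
$$\|\ddot Q\|_\nu=O_p(1+\epsilon^2/h)=O_p(1).$$
By Morrey's inequality, $\nabla Q$ is equicontinuous in probability. The convergence in (12) is therefore uniform on $\mathcal B$, and every root $\hat t=O_p(1)$ equals $t^*+o_p(1)$.

### D.3 The ends of the bandwidth range

Fix $t$, take all densities at $\theta(t)$, and put $\eta=h+\log n/\sqrt{nh}$.

Let $\kappa_b$ be bounded functions of the covariates of the subject of $b$. Suppose that their *intensity* $\lambda(u)=n^{-1}\sum_bf_b(u)E(\kappa_b\mid U_b=u)$ is Lipschitz. Let $k$ be bounded with bounded support, and let the window around $u$ lie in $G$. Bernstein's inequality gives
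$$\frac1{nh}\sum_b\kappa_bk\Big(\frac{U_b-u}h\Big)=\lambda(u)\int k+O(\eta),\tag{15}$$
except with probability smaller than every power of $1/n$. By conditioning, $u$ and $k$ may depend on one or two subjects, whose own terms are $O(1/(nh))$.

We use (15) polynomially often. By Fubini's theorem, the set of $t$ at which some use fails has measure smaller than every power of $1/n$, in probability. The bounds of Lemma 1 make that set negligible in $L^\nu$.

Call $a$ *interior* if $U^0_a$ is at least $5h$ from the ends of $G$. Only $O(nh)$ visits are not interior. Put $x_{ab}=(U_b-U_a)/h$, so that $\dot x_{ab}=\epsilon(z_b-z_a)$.

Suppose the window of $U_a$ lies in $G$. Then (15) gives $\Gamma(U_a)=f(U_a)\operatorname{diag}(1,\int x^2K)+O(\eta)$. The total $t$-derivative of $\Gamma(U_a)$ is $O(\epsilon\eta)$, because each function $(x^jK)'$ integrates to zero. Hence
$$nhL_{ab}=\frac{d_bK(x_{ab})}{f(U_a)}+O(\eta),\qquad \frac{nh}\epsilon\dot L_{ab}=\frac{d_b(z_b-z_a)K'(x_{ab})}{f(U_a)}+O(\eta),\tag{16}$$
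and both left sides vanish for $|x_{ab}|>1$.

**The term $\Delta_2$.** By (13), it suffices to sum the $L^\nu$ norms of the within-subject entries of $\dot M$ and $(M^TWM)^{\boldsymbol\cdot}$. By Lemma 1, these matrices equal $\dot L$ and $(L^TDL)^{\boldsymbol\cdot}$ up to entries $O(\epsilon/n)$.

Only $O(nh)$ pairs $a\sim b$ have $|U_a^0-U_b^0|=O(h)$. These pairs and the non-interior visits contribute $O(\epsilon)$ in all. For interior $a$, (16) gives $\dot L_{aa}=O(\epsilon\eta/(nh))$ and
$$(L^TDL)^{\boldsymbol\cdot}_{aa}=\frac{\epsilon d_a^2}{nhf(U_a)^2}\Big\{\frac1{nh}\sum_cd_c(z_a-z_c)(K^2)'(x_{ca})+O(\eta)\Big\}.$$
The braces are $O(\eta)$ by (15). Therefore
$$\|\Delta_2\|_\nu=O_p(\epsilon\eta/h)=O_p\{\epsilon+\log n/(nh^{5/2})\},$$
which vanishes whenever $nh^3\gtrsim1$.

**The term $\Delta_3$.** By (14) we may assume $h\ge n^{-1/5}$, so that $\eta=O(h)$. Write $O_1(\delta)$ for a vector whose mean absolute entry is $O(\delta)$. This order is preserved by $C$, $B^{-1}$ and the matrices in $\mathcal S$. In each estimate below, the non-interior rows form a fraction $O(h)$ and are covered by the bounds of Lemma 1.

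Extend $\phi_0$ to a $C^2$ function on $\mathbb R$, and put
$$\gamma=\phi_0-K_h*\phi_0,\qquad\bar s=(I+\mathcal P)^{-1}\gamma,\qquad\chi_a=\{z_a-\mu(U_a)\}\gamma'(U_a).$$
Both $\gamma$ and $\bar s$ are $O(h^2)$ with derivative $O(h)$, and $\gamma''=O(1)$. We claim that
$$s=\bar s(U)+O_1(h^3),\qquad\sqrt n\,\dot s-R\Psi v=\chi+O_1(h^2).\tag{17}$$
We verify both statements after multiplying by $B$.

Let $k_a(x)=h^{-2}\{\phi_0(U_a+hx)-\phi_0(U_a)-hx\phi_0'(U_a)\}$. Both $k_a$ and $k_a'$ are bounded on $[-1,1]$. For interior $a$, (15) and (16) give
$$(Bs)_a=-h^2\sum_bL_{ab}k_a(x_{ab})=\gamma(U_a)+O(h^3).$$
With the marks $\kappa=h^{-2}DC\bar s(U)$, they also give
$$B\bar s(U)=(\bar s+\mathcal P\bar s)(U)+O_1(h^3)=\gamma(U)+O_1(h^3).$$
This proves the first statement in (17).

For the second, start from
$$B(\sqrt n\,\dot s-R\Psi v)=\sqrt n(Bs)^{\boldsymbol\cdot}-\sqrt n\,\dot LCs-(I-L)\Psi v .$$
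We evaluate the three terms on the right, and then $B\chi$.

1. Differentiate with the tangent line held fixed. For interior $a$, (16) gives
$$\sqrt n(Bs)^{\boldsymbol\cdot}_a=-\frac1{nf(U_a)}\sum_bd_b\{(z_b-z_a)(Kk_a)'+z_aKk_a'\}(x_{ab})+O(h^2).$$
Since $\int(Kk_a)'=0$ and $h\int Kk_a'=-\gamma'(U_a)$, this equals $z_a\gamma'(U_a)+O(h^2)$ by (15).

2. In $\sqrt n\,\dot LCs$, replace $s$ by $\bar s(U)$ at a cost of $O_1(h^2)$. Apply (15) with $k=K'$ and the marks $\kappa_b$ and $z_b\kappa_b$, where $\kappa$ is as above. Since $\int K'=0$, the term is $O_1(h^2)$.

3. Replace $U^0$ by $U$ in $\Psi$ at a cost of $O(n^{-1/2})=O(h^2)$. By (8) and the reproduction of affine functions, row $a$ of $(I-L)\Psi v$ is $\mu(U_a)\{(I-L)\phi_0'(U)\}_a+O(h^2)$. For interior $a$, this is $\mu(U_a)\gamma'(U_a)+O(h^2)$ by (15) and (16).

4. The intensity of $DC\chi$ has the form $\int F(u,w)\gamma'(w)\,dw$, with $F$ Lipschitz by Assumption 7. It is $O(h^2)$ by integration by parts. Thus (15), with the marks $DC\chi/h$, gives $B\chi=\chi+O_1(h^2)$.

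These four estimates prove (17). Since $s=O(h^2)$ and $\chi=O(h)$ entrywise,
$$\sqrt n\,\Delta_3=\bar s(U)^TD\chi+\bar s(U)^TDC\chi+O(nh^4).$$
The first two terms are sums over subjects of independent variables of size $O(h^3)$. By Hoeffding's inequality they lie within $\sqrt n\,h^3\log n$ of their means, with the same exceptional probability as in (15).

The second mean is $O(nh^4)$ by item 4. In the first, replacing $(U_a,z_a)$ by $(U_a^0,Z_a^Tv_\theta)$ changes each summand by $O(n^{-1/2}h^2)$. The mean then vanishes by the definition of $\mu$. Hence
$$\|\Delta_3\|_\nu=O_p(\sqrt n\,h^4+h^2)=o_p(1),$$
which completes the proof of Theorem 2. ∎

## E Proof of Theorem 3 on semiparametric efficiency

(a) We have $\hat\phi(u,\Theta)=\sigma y$ with $\sigma=\ell(u)(I-CM)A=\ell(u)(I+CR)$. Lemma 1 gives
$$\sigma\phi_0(U)=\phi_0(u)-\hat s(u),\qquad\sigma\Psi=\psi(u)+O(h),\qquad\sqrt n\,\|\dot\sigma\|_*=O\{(nh^3)^{-1/2}\}.$$
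At $t=0$, the proof of Lemma 2 gives $\sigma\tilde T=O_p(\epsilon)$. The bound on $\dot\sigma$ then makes $\sigma\tilde T=o_p(1)$ uniformly in $t$. Differentiating $\sigma y$, we obtain uniformly in $t$
$$\sqrt n\,(\sigma y)^{\boldsymbol\cdot}=-\psi(u)v+\sqrt n\,\dot\sigma e+o_p(1).$$
At $t=0$, the noise term has conditional variance $O(1/(nh^3))$. If $K'$ is Lipschitz, then $\sqrt n\,\|\ddot\sigma\|_*=o(1)$. The martingale and Morrey inequalities then make the noise term $o_p(1)$ uniformly in $t$.

(b) If $V_i=\Sigma_i$, then $\Omega_1=\Omega_0$, so the limit in (7) is $N(0,\Omega_0^+)$. By (9) and Le Cam's third lemma, $\xi_n\xrightarrow{D}N(\Omega_0t,\Omega_0)$ under the alternative indexed by $t$. The expansion (7) persists by contiguity. Hence $n^{1/2}\{\hat\Theta-\Theta(t)\}\xrightarrow{D}N(0,\Omega_0^+)$ for every $t$, and the bound of Theorem 1 is attained. ∎

## F Proof of Theorem 4 on the counterexamples

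In both examples $\psi$ is uniformly continuous, so $R\Psi=o(1)$ and (12) holds. Also $\Delta_2$ vanishes, and $\nabla Q$ is equicontinuous in probability by Section D.2. The directions $v$ chosen below are eigenvectors of $\Omega_0=\Omega_1$, with eigenvalue $\tau>0$.

Suppose that a sequence of roots $\hat t$ has the limit law in (7). Then $\hat t=O_p(1)$ and $\tau v^T\hat t\xrightarrow{D}N(0,\tau)$.

*Example 1.* Take $v=(0,\theta_0^\perp)$ with $\theta_0^\perp$ a unit vector orthogonal to $\theta_0$. Since $s=0$, we have $\Delta_3=0$. Since $\|\nabla\Delta_1\|_\nu=O_p(\epsilon^2h^{-1/2})=o_p(1)$, (12) gives
$$\tau v^T\hat t=v^T\xi_n-\Delta_1(0)+o_p(1).$$
Given the covariates, the two terms on the right are uncorrelated. Their variances are $\tau+o_p(1)$ and $\frac12\sum_{a\ne b}\dot H_{ab}^2$.

Here $H=(I-L)^T(I-L)$ and $f=1/2$. For interior $a\ne b$, (15) and (16) give
$$nh\,\dot H_{ab}=2\epsilon\{(z_b-z_a)(K*K-2K)'(x_{ab})+O(\eta)\}.$$
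The function $K*K-2K$ is not zero, since it has integral $-1$. Another use of (15) gives $\sum_{a\ne b}\dot H_{ab}^2\asymp\epsilon^2/h=1$.

The errors are Gaussian, so the conditional fourth moments are bounded on covariate events of probability tending to one. Any limit law therefore has second moment strictly above $\tau$, a contradiction.

*Example 2.* Take $v=(1,0)$. Then $\psi v=g/2$, because the first entry of $W_i\{X_i-g(U_i^0)/2\}$ is $\frac34g(U_{i2}^0)$, and symmetrically for the second. The terms $\Delta_1$ and $\langle s,\dot s\rangle$ vanish by the bounds of Section D.1. The quantity $n^{-1/2}\langle s,R\Psi v\rangle$ varies by $O(h)$ over $\mathcal B$. Hence
$$\tau v^T\hat t=v^T\xi_n+n^{-1/2}\langle s,R\Psi v\rangle\big|_{t=0}+o_p(1).$$

Here $f=1$, and $\mathcal P$ annihilates functions with integral zero. Put $\gamma_1=g-K_h*g$. The argument for the first statement in (17) gives
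$$s=\gamma(U)+O_1(h^3),\qquad R\Psi v=\tfrac12\gamma_1(U)+O_1(h).$$
Writing $\hat K(x)=\int K(w)\cos(xw)\,dw$, we obtain
$$n^{-1/2}\langle s,R\Psi v\rangle=\frac{\sqrt n}2\int_{-1}^1\gamma\gamma_1+o_p(1)=\frac{\sqrt n}2\sum_k\lambda_k^{-5/2}\{1-\hat K(h\lambda_k)\}^2+o_p(1).$$
The term with $h\lambda_k\in[1,2)$ alone contributes at least a positive constant times $\sqrt n\,h^{5/2}=1$. Since $v^T\xi_n\xrightarrow{D}N(0,\tau)$, the sequence $\tau v^T\hat t$ cannot have the same limit. ∎
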